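# Linear equivalence of nonlinear recurrent networks from self-averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clark showed that, for typical i.i.d. couplings, the $N\times N$ covariance matrix of a nonlinear recurrent network differs from that of a noise-driven linear network by $O(1)$ in Frobenius norm. His derivation uses a two-site cavity expansion and diagrammatic estimates for cumulants of all orders. We give a proof that uses only variances and first-order perturbation theory. It has the same precision, and it allows general single-unit dynamics, non-Gaussian couplings, and arbitrary independent drives. On each finite time window, the proof is rigorous at every coupling strength. The stationary, frequency-domain form follows under the interchange of long-time and large-$N$ limits that Clark also assumes.

## I. Introduction

Dynamical mean-field theory (DMFT) describes a typical unit of a large random recurrent network [1]. It does not describe the covariances between units, which are of order $N^{-1/2}$ and depend on the particular couplings $J$. Shen and Hu [2] proposed that these covariances are those of a linear network with couplings $J$ and independent noise. They identified the noise with a *residual*, obtained by subtracting from each activity its mean linear response to the local field.

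Clark [3] derived this linear equivalence for general single-unit dynamics, with off-diagonal error $O(N^{-1})$. Wakhloo [4] derived it for the rate model of Ref. [1]. Both derivations expand the dynamics in the couplings to all orders and classify the resulting graphs.

Here we obtain the factor $N^{-1}$ from symmetry. Averaged over $J$, the residual covariance has equal off-diagonal elements and bounded operator norm, so these elements are $O(N^{-1})$. It remains to show that the matrix stays within $O(1)$ of its average. By the Efron–Stein inequality, this follows from a bound on its gradient in $J$. The leading term of the gradient is proportional to the mean response of the residuals, and that matrix is small by the same argument.

The rest of **Sec. I** defines the model and states the theorems. **Section II** proves the self-averaging lemma and collects the estimates it needs. **Section III** applies the lemma twice, to the response and then to the covariance. **Section IV** compares the proof with earlier work. The appendices prove the supporting estimates.

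### A. Model and dynamics

The activities and local fields obey
$$
\phi_i(t)=\mathcal T[\eta_i+\xi_i;z_i](t),\qquad \eta_i(t)=\sum_{j=1}^N J_{ij}\phi_j(t), \tag{1}
$$
where $\xi_i$ is a drive and $z_i$ an initial condition. We put $\zeta_i=(z_i,\xi_i)$ and abbreviate the single-unit map to $\mathcal T_i[\eta_i]$. The average and variance over $\zeta$ at fixed $J$ are $\langle\cdot\rangle$ and $\operatorname{Var}_\zeta$, while $\mathbb E$ averages over everything.

We fix an arbitrary window $[0,T]$ and assume the following.

- **Couplings.** The $J_{ij}$ are i.i.d., with mean zero, variance $g^2/N$, and $\mathbb E|J_{ij}|^m=O(N^{-m/2})$ for every $m$. The diagonal may instead be zero.
- **Drives and initial conditions.** The $\zeta_i$ are i.i.d. and independent of $J$, with any law. The drive may be absent.
- **Smoothness.** $\mathcal T_i[\eta](t)$ depends only on $\eta\in L^1[0,t]$. It and its functional derivatives $\delta^m\mathcal T_i[\eta](t)/\delta\eta(s_1)\cdots\delta\eta(s_m)$, $m\le4$, are bounded uniformly in all arguments. Taylor remainders are therefore bounded by powers of $|v|_1=\int_0^T|v(t)|\,dt$, where $v$ is the increment.
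- **Zero mean.** $\langle\phi_i(t)\rangle=0$ for all $i$, $t$, and $J$.

For example, the model of Ref. [1] has $\phi=f(x)$ and $\dot x=-x+\eta+\xi$. Its $m$-th derivative is $f^{(m)}(x(t))\prod_a e^{-(t-s_a)}$ for $s_a\le t$. The last two assumptions hold for $f=\tanh$ or $\operatorname{erf}$ and any symmetric law of $\zeta_i$.

For any array, $|\cdot|$ is the Euclidean (Frobenius) norm and $A\cdot B$ the inner product. The operator norm is $\|\cdot\|$. A norm written without time arguments includes a supremum over times. Constants in $\lesssim$ and $O(\cdot)$ may depend on $T$ and on the bounds above, but not on $N$, site indices, or times in the window.

There is a constant $L$ such that $\Omega=\{\|J\|\le L\}$ satisfies $\mathbb P(\Omega^c)=O(N^{-p})$ for every $p$ (Appendix C). We write $\mathbb E_\Omega X=\mathbb E[X\mathbf 1_\Omega]$. All pathwise bounds below are for $J\in\Omega$.

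### B. Covariance and response matrices

Products of time kernels include integration over the intermediate time, constant matrices act instantaneously, and $A^\top(t,s)=A(s,t)^\top$. Let $R$ be the diagonal matrix of local responses $R_i(t,s)=\delta\mathcal T_i[\eta_i](t)/\delta\eta_i(s)$. The responses of the total inputs and of the activities to an external probe are
$$
P=(I-JR)^{-1}=I+JS,\qquad S=RP. \tag{2}
$$
By causality, the $n$-th term in the series for $S$ carries a factor $1/(n-1)!$. Hence $\|S\|\lesssim1$, and multiplication by $P$ costs only a constant in any norm we use.

In DMFT, one unit is driven by a centered Gaussian field with covariance $g^2C_\star$, independent of its $\zeta$. Writing $\langle\cdot\rangle_\star$ for the corresponding average,
$$
C_\star(t,t')=\langle\phi(t)\phi(t')\rangle_\star,\qquad S_\star(t,s)=\langle R(t,s)\rangle_\star . \tag{3}
$$
These equations have a unique solution (Appendix B). The residual and its response are
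$$
\Delta=\phi-S_\star\eta=(I-S_\star J)\phi,\qquad V=(R-S_\star)P. \tag{4}
$$
Thus $\phi=M\Delta$, with $M=(I-S_\star J)^{-1}$. As for $S$, we have $\|V\|\lesssim1$ and $\|M-I\|\lesssim1$. Gaussian integration by parts gives the single-site residual covariance,
$$
C^\Delta_\star=\langle\Delta\Delta\rangle_\star=C_\star-g^2S_\star C_\star S_\star^\top . \tag{5}
$$
Finally, set $C^\phi(t,t')=\langle\phi(t)\phi(t')^\top\rangle$, define $C^\Delta$ likewise, and put $\mathcal E^\Delta=C^\Delta-C^\Delta_\star I$.

### C. Linear-equivalent ansatz

A linear network with response $S_\star$, driven by independent residuals of covariance $C^\Delta_\star$, has covariance
$$
\bar C^\phi=M\,C^\Delta_\star\,M^\top . \tag{6}
$$

> **Theorem 1.** For every $g$ and $T$, uniformly in $N$ and in $t,t'\le T$,
> $$\mathbb E_\Omega|\mathcal E^\Delta(t,t')|^2\lesssim1,\qquad \mathbb E_\Omega|(C^\phi-\bar C^\phi)(t,t')|^2\lesssim1,\qquad \mathbb E_\Omega|(\langle S\rangle-MS_\star)(t,t')|^2\lesssim1. \tag{7}$$

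By permutation symmetry, each off-diagonal element has root-mean-square error $O(N^{-1})$, and each diagonal element has error $O(N^{-1/2})$.

Reference [3] states the result for stationary spectra, and for that form we adopt its further assumptions. The network and the DMFT become stationary, with spectra $C^\phi(\omega)$ and $C_\star(\omega)$ and response $S_\star(\omega)$. The nondegeneracy condition $g|S_\star(\omega)|<1$ holds, and $\sqrt N J_{ij}$ has an $N$-independent law. Equations (5) and (6) become
$$
\bar C^\phi(\omega)=\bigl(1-g^2|S_\star(\omega)|^2\bigr)C_\star(\omega)\,M(\omega)M(\omega)^\dagger,\qquad M(\omega)=(I-S_\star(\omega)J)^{-1}. \tag{8}
$$
At fixed $N$, the stationary spectrum $\mathcal E^\Delta(\omega)$ is the $T\to\infty$ limit of
$$
\mathcal E^\Delta_T(\omega)=\frac1T\int_0^T\!\!\int_0^T e^{-i\omega(t-t')}\mathcal E^\Delta(t,t')\,dt\,dt'.
$$

The last assumption is the *commuting-limits assumption* of Ref. [3], by which an $N$-independent time suffices for cumulants to attain their leading-order stationary values. We need it only for the residual covariance, and only in the weak form
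$$
\lim_{T\to\infty}\limsup_{N\to\infty}\mathbb P\bigl(|\mathcal E^\Delta(\omega)|>2|\mathcal E^\Delta_T(\omega)|+1\bigr)=0. \tag{9}
$$
Equation (9) says that a long window sees at least half of the stationary value, up to a constant. It does not say how that value scales with $N$.

> **Theorem 2.** Suppose that the assumptions of Sec. I A hold on every window, together with the stationary assumptions just listed. Then $|C^\phi(\omega)-\bar C^\phi(\omega)|=O(1)$ in probability. In particular,
> $$\Bigl[\frac1{N(N-1)}\sum_{i\ne j}\bigl|C^\phi_{ij}(\omega)-\bar C^\phi_{ij}(\omega)\bigr|^2\Bigr]^{1/2}=O(N^{-1}), \tag{10}$$
> and the diagonal error is $O(N^{-1/2})$.

## II. Self-averaging and supporting estimates

We use the Efron–Stein inequality [5] in the following form. If $F$ is a scalar or array function of independent variables, then $\operatorname{Var}F\le\sum_k\mathbb E\operatorname{Var}_kF$, where $\operatorname{Var}_k$ is the variance in the $k$-th variable alone. Each term is at most $\mathbb E|F-F^{(k)}|^2$, for any $F^{(k)}$ that does not depend on that variable.

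### A. The self-averaging lemma

> **Lemma 1.** Let $H(J)$ be an $N\times N$ matrix defined on $\Omega$, with $|H|\lesssim N$ and $H(\Pi J\Pi^\top)=\Pi H(J)\Pi^\top$ for every permutation matrix $\Pi$. Suppose that
> $$|H(J+ye_ke_l^\top)-H(J)-y\,\partial_{kl}H(J)|\le B(J)\,y^2 \tag{11}$$
> whenever both arguments lie in $\Omega$. Then
> $$\mathbb E_\Omega|H|^2\lesssim1+N(\mathbb E_\Omega H_{11})^2+(\mathbb E_\Omega\|H\|)^2+\mathbb E_\Omega B^2+\frac1N\sum_{k,l}\mathbb E_\Omega|\partial_{kl}H|^2. \tag{12}$$

*Proof.* Set $H=0$ outside $\Omega$. By symmetry, $\mathbb EH$ has a constant diagonal element $a$ and a constant off-diagonal element $b$. Its eigenvalues $a+(N-1)b$ and $a-b$ differ by $Nb$, so $N|b|\le2\mathbb E\|H\|$. Hence $|\mathbb EH|^2\le Na^2+4(\mathbb E\|H\|)^2$.

For the variance, let $J'$ be $J$ with $J_{kl}$ resampled. For every $J$, the variance $\operatorname{Var}_{kl}H$ is at most the mean of $|H(J')-H(J)|^2$ over the new element. The event $\{|J_{kl}|\le2g/\sqrt N\}$ has probability at least $3/4$ and is independent of $\operatorname{Var}_{kl}H$. We average over this event and use Eq. (11) when $J,J'\in\Omega$, which gives
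$$
\mathbb E\operatorname{Var}_{kl}H\lesssim N^{-1}\mathbb E_\Omega|\partial_{kl}H|^2+N^{-2}\mathbb E_\Omega B^2+N^2\,\mathbb P(\Omega^c).
$$
Now sum over $k$ and $l$. ∎

### B. Perturbation formulas

First, add a probe $b(t)$, so that $\eta'=b+J\mathcal T[\eta']$, and let $v=Pb$. Then
$$
|\eta'-\eta-v|\lesssim\Bigl(\sum_j|v_j|_1^4\Bigr)^{1/2}\lesssim|b|^2. \tag{13}
$$
Indeed, $v=b+JRv$, so $\rho=\eta'-\eta-v$ satisfies
$$
\rho=J\bigl(\mathcal T[\eta+v+\rho]-\mathcal T[\eta+v]\bigr)+J\bigl(\mathcal T[\eta+v]-\mathcal T[\eta]-Rv\bigr).
$$
The first bracket has norm $\lesssim\int_0^t|\rho(s)|\,ds$, and the second has components $\lesssim|v_j|_1^2$. Gronwall's inequality gives Eq. (13).

Second, change $(J,R)$ to $(J',R')=(J+\delta J,R+\delta R)$, with $J'\in\Omega$ and $R'$ bounded and causal. Then
$$
V'-V=V\,\delta J\,S+(I+VJ)\,\delta R\,P+O\bigl(|\delta J|^2+|\delta R|^2\bigr), \tag{14}
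$$
where the remainder is bounded in trace norm, and hence in Frobenius norm. Setting $S_\star=0$ gives the same formula with $S$ in place of $V$.

To prove Eq. (14), use $P'-P=P(J'R'-JR)P'$ to obtain the exact identity $V'-V=V\,\delta J\,S'+(I+VJ)\,\delta R\,P'$. Its $S_\star=0$ case shows that $|S'-S|$ and $|P'-P|$ are $\lesssim|\delta J|+|\delta R|$. We can therefore drop the primes on the right, since the trace norm of $AB$ is at most $|A||B|$.

### C. Weak correlations and single-site averages

The next two lemmas are proved in Appendices A and B. Let $X$ and $Y$ each denote $\phi$ or $\Delta$, and let $W$ denote $S$ or $V$, all at arbitrary fixed times.

> **Lemma 2.** There is $\lambda(J)\ge1$ with $\mathbb E_\Omega\lambda\lesssim1$ such that, on $\Omega$, for all vectors $a$ and matrices $A$ that do not depend on $\zeta$,
> $$\operatorname{Var}_\zeta(a\cdot X)\lesssim\lambda|a|^2,\qquad \operatorname{Var}_\zeta(X^\top\!AY)\lesssim\lambda|A|^2,\qquad \operatorname{Var}_\zeta(A\cdot W)\lesssim\lambda N\|A\|^2. \tag{15}$$

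> **Lemma 3.** Both $\mathbb E_\Omega V_{11}(t,t')$ and $\mathbb E_\Omega\mathcal E^\Delta_{11}(t,t')$ are $O(N^{-1/2})$.

We use Lemma 2 in dual form. If an array $U$ has $\operatorname{Var}_\zeta(a\cdot U)\le\sigma^2|a|^2$ for all $a$, then every array $Z$ satisfies
$$
|\langle U\otimes Z\rangle-\langle U\rangle\otimes\langle Z\rangle|^2\le\sigma^2\langle|Z|^2\rangle .
$$
For scalar $Z$, take $a=\operatorname{Cov}_\zeta(U,Z)$ and apply Cauchy–Schwarz. In general, sum over the components of $Z$. Choosing $U=X$, which has zero mean, and then $U=X\otimes Y$ with $Z=V$, we get
$$
|\langle X\otimes Z\rangle|^2\lesssim\lambda\langle|Z|^2\rangle, \tag{16}
$$
$$
|\langle V\otimes X\otimes Y\rangle|^2\lesssim|\langle V\rangle|^2\,|\langle XY^\top\rangle|^2+\lambda N. \tag{17}
$$

Next, let a hat denote a copy with the same $J$ and independent $\zeta$. The overlaps $V\cdot\hat V$ and $S\cdot\hat S$ have means $|\langle V\rangle|^2$ and $|\langle S\rangle|^2\lesssim N$. Their variances are $\lesssim\lambda N$, by the last bound in Eq. (15) applied to each copy. Therefore
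$$
|\langle V\otimes S\rangle|^2=\bigl\langle(V\cdot\hat V)(S\cdot\hat S)\bigr\rangle\lesssim N|\langle V\rangle|^2+\lambda N. \tag{18}
$$

## III. Derivation of linear equivalence

**Changing one coupling.** Let $J$ and $J'=J+ye_ke_l^\top$ lie in $\Omega$, so that $|y|\le2L$. The new network is the old one with probe $b=ye_k\phi'_l$. Equation (13) first gives $\phi'_l=\phi_l+O(y)$ and then $\eta'-\eta=yPe_k\phi_l+O(y^2)$. Taylor expansion of $\phi$ yields
$$
\Delta'(t)-\Delta(t)=y\int_0^tV(t,s)e_k\,\phi_l(s)\,ds+O(y^2). \tag{19}
$$
Similarly, $R'-R=y\int_0^T\Gamma_k(s)\phi_l(s)\,ds+O(y^2)$. Here $\Gamma_k(s)$ is the diagonal kernel whose $j$-th element is $\delta R_j/\delta\eta_j$ integrated against $P_{jk}(\cdot,s)$. It does not depend on $l$, and $|\Gamma_k(s)|\lesssim1$. Equation (14) then gives
$$
V'-V=y\Bigl[Ve_ke_l^\top S+\int_0^T\Xi_k(s)\,\phi_l(s)\,ds\Bigr]+O(y^2), \tag{20}
$$
where $\Xi_k(s)=(I+VJ)\Gamma_k(s)P$ also has Frobenius norm $\lesssim1$.

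**Response of the residuals.** Apply Lemma 1 to $H=\langle V(t,t')\rangle$. We have $\|H\|\lesssim1$, Eq. (20) gives $B\lesssim1$, and Lemma 3 bounds the diagonal term. For the gradient, Cauchy–Schwarz in time gives
$$
\sum_{k,l}|\partial_{kl}H|^2\lesssim\int_{t'}^t|\langle V(t,s)\otimes S(s,t')\rangle|^2ds+\sum_k\int_0^T|\langle\phi(s)\otimes\Xi_k(s)\rangle|^2ds .
$$
By Eqs. (18) and (16), this is $\lesssim N\int_{t'}^t|\langle V(t,s)\rangle|^2ds+\lambda N$. Thus
$$
\mathbb E_\Omega|\langle V(t,t')\rangle|^2\lesssim1+\int_{t'}^t\mathbb E_\Omega|\langle V(t,s)\rangle|^2ds,
$$
and Gronwall's inequality, run backward in $t'$, gives
$$
\mathbb E_\Omega|\langle V(t,t')\rangle|^2\lesssim1. \tag{21}
$$

**Covariance of the residuals.** Apply Lemma 1 to $H=\mathcal E^\Delta(t,t')$. Lemma 2 gives $\|H\|\lesssim\lambda$, and Lemma 3 bounds the diagonal term. Insert Eq. (19) into both factors of $\langle\Delta(t)\Delta(t')^\top\rangle$. The product of the two increments is $O(y^2)$. A remainder multiplied by $\Delta$ has average $O(\lambda^{1/2}y^2)$, by Eq. (16). Hence $B^2\lesssim\lambda$.

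The linear terms satisfy
$$
\sum_{k,l}|\partial_{kl}H|^2\lesssim\int_0^t|\langle V(t,s)\otimes\phi(s)\otimes\Delta(t')\rangle|^2ds+(t\leftrightarrow t').
$$
By Eq. (17), the integrand is $\lesssim|\langle V(t,s)\rangle|^2|\langle\phi(s)\Delta(t')^\top\rangle|^2+\lambda N$. Since $\phi=M\Delta$,
$$
|\langle\phi(s)\Delta(t')^\top\rangle|^2\lesssim N+|\mathcal E^\Delta(s,t')|^2+\int_0^s|\mathcal E^\Delta(u,t')|^2du .
$$
For the term $N$, use Eq. (21). For the other two terms, use $|\langle V\rangle|^2\lesssim N$. Lemma 1 now gives
$$
\mathbb E_\Omega|\mathcal E^\Delta(t,t')|^2\lesssim1+\int_0^t\mathbb E_\Omega|\mathcal E^\Delta(s,t')|^2ds+\int_0^{t'}\mathbb E_\Omega|\mathcal E^\Delta(s,t)|^2ds .
$$
Let $\varepsilon(\tau)$ be the supremum of the left side over $t+t'\le\tau$, which is finite at each $N$. Then $\varepsilon(\tau)\lesssim1+\int_0^\tau\varepsilon$, so $\varepsilon(2T)\lesssim1$. This is the first bound in Eq. (7).

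**Error propagation.** The definitions give
$$
C^\phi-\bar C^\phi=M\mathcal E^\Delta M^\top,\qquad \langle S\rangle-MS_\star=M\langle V\rangle .
$$
Since $\|M-I\|\lesssim1$, the other two bounds in Eq. (7) follow. This proves Theorem 1. ∎

**Stationary state.** By Theorem 1, $\mathbb E_\Omega|\mathcal E^\Delta_T(\omega)|^2$ is bounded in $N$ for each $T$. Given $\epsilon>0$, choose $T$ so that the limit superior in Eq. (9) is below $\epsilon$. Markov's inequality then bounds $|\mathcal E^\Delta(\omega)|$ by an $N$-independent constant, with probability at least $1-2\epsilon$ for large $N$.

Because $C^\phi(\omega)-\bar C^\phi(\omega)=M(\omega)\mathcal E^\Delta(\omega)M(\omega)^\dagger$, it remains to bound $\|M(\omega)\|$. Bai and Yin [6] proved that $\limsup_N\|J^n\|\le(n+1)g^n$ almost surely, for each $n$, when the $\sqrt NJ_{ij}$ are i.i.d. and centered with variance $g^2$ and finite fourth moment. Zeroing the diagonal changes $J$ by $o(1)$ in operator norm. Choose $n$ with $(n+1)(g|S_\star(\omega)|)^n<1/2$. Then
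$$
M(\omega)=\bigl(I-(S_\star(\omega)J)^n\bigr)^{-1}\sum_{m<n}(S_\star(\omega)J)^m
$$
has bounded operator norm with probability tending to one. This proves Theorem 2. ∎

## IV. Discussion

**Relation to earlier derivations.** The ansatz and the residual are due to Shen and Hu [2], who also gave a heuristic cavity argument. The error rates, the general single-unit setting, and the reduction to $\mathcal E^\Delta$ are from Clark [3].

Clark computes one element $C^\Delta_{ij}$ to accuracy $N^{-1}$. This requires joint Gaussianity of two cavity fields and decoupling of their interaction kernel. He derives both from multigraph bounds on all cumulants, assuming that the Taylor order can be sent to infinity after $N$. Wakhloo [4] instead resums the leading planar diagrams. Lemma 1 replaces these computations. No off-diagonal element is evaluated, and no assumption about Taylor order is needed.

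**Related results.** El Alaoui and Gaitonde [7] proved an analogous $O(1)$ Frobenius bound for the high-temperature Sherrington–Kirkpatrick model, using overlap expansions. Arnese and Hu [8] used concentration in the couplings to prove quenched propagation of chaos at rate $N^{-1/2}$ for a related Langevin model. The appendices use standard spin-glass tools, namely removal of one unit and Gaussian interpolation with approximate integration by parts [9].

**Scope.** The constants in Theorem 1 grow with $T$. We do not prove Eq. (9), so the stationary statement is conditional here, as it is in Ref. [3]. That reference leaves the regularity of $\mathcal T$ informal, and our precise version requires bounded activities, as in all the models simulated there. We impose zero mean throughout the window, which for sign-symmetric dynamics amounts to choosing a symmetric initial law. The extensions in Ref. [3] to nonzero means and higher moments are separate results that we do not treat.

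## Appendix A: Weak correlations

**Removing one unit.** A superscript $(k)$ refers to the network with $\mathcal T_k$ replaced by zero. Its fields, activities, and responses do not depend on $\zeta_k$ or on column $k$ of $J$. The activities $\phi^{(k)}$ do not depend on row $k$ either. Let $d_{jk}=|\eta_j-\eta_j^{(k)}|_1$, and write $x\prec\epsilon$ if $\mathbb E_\Omega|x|^p=O(\epsilon^p)$ for every $p$. We claim that
$$
d_{jk}\prec N^{-1/2},\qquad (JS)_{kk}(t,s)\prec N^{-1/2}. \tag{A1}
$$

Let $c=Je_k$. For any bounded scalar path $a$,
$$
|(P^{(k)}ca)_j(t)|\lesssim\chi_j(t):=|c_j|+\int_0^t|(JS^{(k)}(t,s)c)_j|\,ds .
$$
Let $J^\circ$ be $J$ with column $k$ zeroed. The kernel $JS^{(k)}=J^\circ S^{(k)}$ depends only on $J^\circ$ and $\zeta$. Its operator norm is $\lesssim1$ on the event $\{\|J^\circ\|\le L\}$, which contains $\Omega$ and is independent of $c$. For a fixed vector $w$, the Marcinkiewicz–Zygmund inequality gives $\mathbb E|w\cdot c|^p=O(|w|^pN^{-p/2})$. Hence $\chi_j(t)\prec N^{-1/2}$.

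The full network is the reduced one with probe $c\phi_k$. Equation (13) therefore gives
$$
d_{jk}\lesssim|\chi_j|_1+\Bigl(\sum_m|\chi_m|_1^4\Bigr)^{1/2}\prec N^{-1/2}.
$$

For the second claim, use $JSe_k=PcR_k$ and $P=P^{(k)}+PJ(R-R^{(k)})P^{(k)}$. Since $|R_j-R_j^{(k)}|\lesssim\delta_{jk}+d_{jk}$,
$$
|(JS)_{kk}(t,s)|\lesssim\chi_k(t)+\Bigl(\sum_j(\delta_{jk}+d_{jk})^2|\chi_j|_1^2\Bigr)^{1/2}\prec N^{-1/2}.
$$

**The matrix of differences.** For a vector $G$, let $D^G$ be the matrix with columns $G-G^{(k)}$. Put $\Lambda=1+(\sum_{j,k}d_{jk}^4)^{1/2}$, so that $\Lambda\prec1$ by Eq. (A1). If $G$ is $\phi(t)$ or the diagonal of $R(t,s)$, Taylor expansion gives
$$
D^G=\int_0^t\operatorname{diag}\Bigl(\frac{\delta G_j}{\delta\eta_j(u)}\Bigr)JD^{\phi(u)}\,du+E,\qquad |E_{jk}|\lesssim\delta_{jk}+d_{jk}^2 .
$$
The matrix $E$ is a bounded diagonal plus a matrix of Frobenius norm $\lesssim\Lambda$, so $\|E\|\lesssim\Lambda$. Gronwall's inequality bounds $D^\phi$. The same display then bounds $D^R$, and $D^\Delta=(I-S_\star J)D^\phi$. Thus
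$$
\|D^\phi\|+\|D^\Delta\|+\|D^R\|\lesssim\Lambda. \tag{A2}
$$

**Proof of Lemma 2.** Take $\lambda=\langle\Lambda^4\rangle$, and apply Efron–Stein in the variables $\zeta_k$.

*Linear forms.* Equation (A2) gives $\operatorname{Var}_\zeta(a\cdot X)\le\langle|a^\top D^X|^2\rangle\lesssim\lambda^{1/2}|a|^2$.

*Quadratic forms.* For $F=X^\top\!AY$,
$$
F-F^{(k)}=(X^\top\!AD^Y)_k+\bigl((D^X)^\top\!AY\bigr)_k-\bigl((D^X)^\top\!AD^Y\bigr)_{kk},
$$
so
$$
\sum_k(F-F^{(k)})^2\lesssim\Lambda^2\bigl(|A^\top X|^2+|AY|^2\bigr)+\Lambda^4|A|^2. \tag{A3}
$$
Let $\nu^2$ be the supremum of $\operatorname{Var}_\zeta F$ over $|A|\le1$ and all choices of $X$ and $Y$. It is finite at each $N$. For $|A|\le1$, the quantity $|AY|^2$ is itself such a form, with matrix $A^\top\!A$. Its mean is $\lesssim\lambda^{1/2}$, by the linear bound and $\langle Y\rangle=0$. Hence $\langle|AY|^4\rangle^{1/2}\lesssim\lambda^{1/2}+\nu$, and likewise for $A^\top X$. Cauchy–Schwarz in Eq. (A3) gives $\nu^2\lesssim\lambda^{1/2}\nu+\lambda$, so $\nu^2\lesssim\lambda$.

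*Responses.* Use Eq. (14) with $\delta J=0$ and $\delta R=R^{(k)}-R$, for which $|\delta R|\lesssim\Lambda$. The remainder changes $A\cdot W$ by $O(\|A\|\Lambda^2)$. The linear term is an integral of $w(u,u')\cdot D^{R(u,u')}e_k$ against a measure of bounded mass. Here $w(u,u')$ does not depend on $k$ and is the diagonal of a matrix of operator norm $\lesssim\|A\|$, so $|w|\lesssim\sqrt N\|A\|$. By Eq. (A2),
$$
\sum_k\bigl(A\cdot(W-W^{(k)})\bigr)^2\lesssim N\|A\|^2\Lambda^4 .
$$
Averaging over $\zeta$ completes the proof. ∎

## Appendix B: Single-site dynamical mean-field theory

Let $G[\eta]$ depend on $\zeta_1$ and on $\eta$ restricted to $[0,t]$. Suppose that $G$ and its first three derivatives are $\lesssim(1+|\eta|_1)^2$. This class contains $R(t,s)$, $\phi(s)\phi(s')$, and $\Delta(s)\Delta(s')$ for $s,s'\le t$.

For centered Gaussian fields with bounded covariances $g^2C$ and $g^2C'$, Gaussian interpolation shows that the two averages of $G$ differ by $\lesssim\iint_{[0,t]^2}|C-C'|$. Taking $G=\phi(s)\phi(s')$, Picard iteration gives existence and uniqueness in Eq. (3). We now show that
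$$
\mathbb E_\Omega G[\eta_1]=\langle G\rangle_\star+O(N^{-1/2}). \tag{B1}
$$

Let $Q(s,s')=N^{-1}\phi(s)\cdot\phi(s')$, which is bounded for every $J$. Equation (A3) with $A=I/N$ gives $\sum_k(Q-Q^{(k)})^2\lesssim\Lambda^4/N$ on $\Omega$. Apply Efron–Stein to the $N$ independent blocks formed by $\zeta_k$ and row $k$ of $J$. This gives $\operatorname{Var}Q\lesssim1/N$, and hence $\mathbb E|Q^{(1)}-\mathbb EQ|\lesssim N^{-1/2}$.

Condition on $\zeta_1$ and $\phi^{(1)}$. The field $\eta_1^{(1)}=\sum_jJ_{1j}\phi_j^{(1)}$ is then a sum of independent terms. Let $\gamma$ be an independent DMFT field, and set $\eta_\theta=\sqrt\theta\,\eta_1^{(1)}+\sqrt{1-\theta}\,\gamma$. All conditional moments of $|\eta_\theta|_1$ are bounded, because $\phi^{(1)}$ is bounded.

Differentiate $\mathbb EG[\eta_\theta]$ in $\theta$, and integrate by parts exactly in $\gamma$. For each $J_{1j}$ with $j\ne1$, use the Taylor estimate $\mathbb E[J_{1j}f(J_{1j})]=(g^2/N)\,\mathbb Ef'(J_{1j})+O(N^{-3/2})$, whose error involves the third derivative of $G$. The result is
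$$
\frac{d}{d\theta}\mathbb EG[\eta_\theta]=\frac{g^2}2\,\mathbb E\iint\frac{\delta^2G[\eta_\theta]}{\delta\eta(s)\,\delta\eta(s')}\,(Q^{(1)}-C_\star)(s,s')\,ds\,ds'+O(N^{-1/2}).
$$
By Eq. (A1) and the bound on $\mathbb P(\Omega^c)$, we also have $\mathbb E_\Omega G[\eta_1]=\mathbb EG[\eta_1^{(1)}]+O(N^{-1/2})$. Therefore, with $q(t)=\sup_{s,s'\le t}|\mathbb EQ(s,s')-C_\star(s,s')|$,
$$
|\mathbb E_\Omega G[\eta_1]-\langle G\rangle_\star|\lesssim N^{-1/2}+\int_0^tq(u)\,du .
$$
Choosing $G=\phi(s)\phi(s')$ and using permutation symmetry gives $q(t)\lesssim N^{-1/2}+\int_0^tq$. Thus $q\lesssim N^{-1/2}$, which proves Eq. (B1).

**Proof of Lemma 3.** For $\mathcal E^\Delta_{11}$, take $G=\Delta(t)\Delta(t')$ in Eq. (B1). For the response, write
$$
V_{11}=(R_1-S_\star)+(R_1-S_\star)(JS)_{11}.
$$
The first term has mean $O(N^{-1/2})$ by Eq. (B1), and so does the second by Eq. (A1). ∎

## Appendix C: Norm of the coupling matrix

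For independent centered elements, Latała's theorem [10] bounds $\mathbb E\|J\|$ by a universal constant times
$$
\max_i\Bigl(\sum_j\mathbb EJ_{ij}^2\Bigr)^{1/2}+\max_j\Bigl(\sum_i\mathbb EJ_{ij}^2\Bigr)^{1/2}+\Bigl(\sum_{i,j}\mathbb EJ_{ij}^4\Bigr)^{1/4}=O(1).
$$
By the moment assumption, the event $\max_{i,j}|J_{ij}|\le N^{-1/4}$ fails with probability $O(N^{-p})$ for every $p$. Conditionally on this event, the elements remain independent and the median of $\|J\|$ is $O(1)$.

Talagrand's inequality [11] states that a convex 1-Lipschitz function of independent variables in $[-a,a]$ exceeds its median by $r$ with probability at most $4e^{-r^2/(16a^2)}$. Applying it to $\|J\|$ with $a=N^{-1/4}$ and $r=1$ gives the constant $L$ of Sec. I A.
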